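# The Resolution Limit of Lasso for Ising Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far Lasso with post-thresholding can be pushed as a method for Ising model selection. Meng, Obuchi and Kabashima studied its consistency on tree-like graphs in the paramagnetic phase and asked about general graphs beyond that phase. For maximum degree $d$ and couplings $\pm\theta$ with $\theta$ small, we prove that the boundary is
$$d\theta=1+(1+o(1))(8\theta/3)^{1/3}.$$
This lies strictly beyond the paramagnetic boundary $d\theta=1+\theta+O(\theta^2)$. Below it, Lasso recovers every graph on $p$ vertices from $O(\theta^{-2}\log p)$ samples, which is the optimal order. Above it, there are graphs of arbitrarily large girth on which Lasso is inconsistent for every regularization parameter and threshold. For couplings of unequal magnitude and large $d$, we find the weakest coupling that Lasso can resolve on all graphs. It has order $d^{-3}$ at high temperature, $d^{-3/2}$ at the critical point, and $(d\theta-1)^3$ just beyond it. We obtain the exact constant in the first and third cases.

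## 1 Introduction

A zero-field Ising model on a graph $G=(V,E)$ with $|V|=p$ is the distribution
$$\mathbb P(x)\propto\exp\Big(\sum_{\{u,y\}\in E}\theta^*_{uy}x_ux_y\Big),\qquad x\in\{-1,1\}^V.\tag{1}$$
Ising model selection is the problem of recovering $E$ from $n$ independent samples. For bounded degrees, and couplings bounded away from zero and infinity, $O(\log p)$ samples suffice at any temperature. This is achieved by interaction screening and by thresholded $\ell_1$-regularized logistic regression [8, 14, 20].

Lasso regresses each spin linearly on the others and uses only pairwise correlations. Although the linear model is misspecified, Meng, Obuchi and Kabashima [10] obtained recovery guarantees for it. Without thresholding, they need $n$ of order $d^3\log p$ on random regular graphs. With thresholding, they treat general tree-like graphs. Both results assume the paramagnetic phase, which for degree $d$ and coupling $\theta$ means $(d-1)\tanh\theta<1$. They leave open whether Lasso keeps pace with the correctly specified estimators on general graphs and at lower temperatures. We answer this question with matching upper and lower bounds.

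### 1.1 Our Contributions

(a) For couplings $\pm\theta$ with $\theta$ small, thresholded Lasso recovers every graph with $d\theta\le1+\kappa\theta^{1/3}$, for any fixed $\kappa<(8/3)^{1/3}$. No girth, incoherence or correlation decay assumption is needed, and the sample size has optimal order. (Theorem 1(a))

(b) The constant $(8/3)^{1/3}$ cannot be improved, even on graphs of arbitrarily large girth and with unlimited data. With the constant $(27/4)^{1/3}$, failure already occurs for uniform ferromagnets. (Theorem 1(b), (c))

(c) For couplings of unequal magnitude, we determine the weakest coupling that Lasso resolves on all graphs below, at and just beyond the critical coupling. In particular, Lasso can fail inside the paramagnetic phase. (Theorem 2)

*Remark 1:* The positive results use post-thresholding. The negative results hold with or without it. They also cover ordinary least squares and any tuning that depends on the vertex or the data.

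### 1.2 Related Works

The closest work is [10], which followed a replica analysis in [9]. Loh and Wainwright [7] proved that the inverse covariance of a binary tree model is supported on the tree. For graphs with cycles they augment the covariance matrix with higher-order statistics. In the physics literature, corrections to covariance inversion are given by small-correlation expansions [17], and its breakdown in the presence of several thermodynamic states is described in [13]. These works do not give worst-case bounds for Lasso.

Bento and Montanari [1] showed that correlation thresholding recovers uniform ferromagnets when $\tanh\theta<1/(2d)$. They also showed that this method, and unthresholded logistic regression with vanishing regularization, can fail once $d\theta$ exceeds a large constant. Parameter estimation from pairwise correlations is computationally hard in general [11]. Jayakumar et al. [6] recover the graph from moments of order $O(d\theta+\log(1/\alpha))$, where $\alpha$ is the weakest coupling. Our positive results use moments of order two.

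Several ingredients of our proofs are borrowed. Bounding a regression bias by a product of two approximation errors is familiar from partially linear models [15], and testing the Lasso residual against a second residual underlies the debiased Lasso [21]. Our moment bound is in the spirit of Chatterjee's derivation of mean-field equations [4]. Vertices with a common neighborhood appear in an example in [1]. Using the phase of a large graph as a single spin is the gadget technique of Sly [18] and Sly and Sun [19]. We implement it with a theorem of Montanari, Mossel and Sly [12].

### 1.3 Notations

Let $X$ have law (1), and put $\theta^*_{uy}=0$ for non-edges. Define
$$h_u=\sum_y\theta^*_{uy}X_y,\qquad t_u=\tanh h_u=\mathbb E[X_u\mid X_{V\setminus u}],\qquad s_u=\mathbb E(1-t_u^2).$$
We write $\|F\|_k$ for the $L^k$ norm of a random variable, $\|F\|=\|F\|_2$, and $M_k=\max_u\|h_u\|_k$. The $\ell_1$ norm of a vector $b$ is $|b|_1$. A *linear function* is a random variable $b\cdot X$. Finally, $\partial_uF=\frac12(F|_{x_u=1}-F|_{x_u=-1})$.

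## 2 Problem Setup

Let $\mathcal I(d,\theta,\alpha)$ be the class of models (1), on any number of vertices, with maximum degree at most $d$ and $\alpha\le|\theta^*_{uy}|\le\theta$ on all edges. At a vertex $r$, Lasso computes
$$\hat b\in\arg\min_{b\in\mathbb R^{V\setminus r}}\ \frac1{2n}\sum_{i=1}^n\big(x^{(i)}_r-b\cdot x^{(i)}\big)^2+\lambda|b|_1.\tag{2}$$
It declares $u$ a neighbor of $r$, with the sign of $\hat b_u$, if $|\hat b_u|>\xi$.

**Definition 1** (success). Lasso *succeeds* on $\mathcal I(d,\theta,\alpha)$ with constants $c,L>0$ if the following holds for $\lambda=c\alpha$ and $\xi=\alpha/2$. For every model in the class, every $\delta\in(0,1)$ and every $n\ge L\alpha^{-2}\log(p/\delta)$, with probability at least $1-\delta$, all minimizers at all vertices give the correct signed neighborhoods.

**Definition 2** (failure). Lasso *fails* on a model if some vertex $r$ has the following property. The probability that there exist $\lambda\ge0$, $\xi\ge0$ and a minimizer of (2) giving the correct signed neighborhood of $r$ tends to zero as $n\to\infty$.

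For small $\alpha$, every method needs order $\alpha^{-2}\log p$ samples, already for graphs with one edge [16]. Success therefore includes optimal sample complexity.

## 3 Main Results

### 3.1 Preliminary Results

The analysis in [10] starts from an explicit sparse formula for the population regression vector. On general graphs that vector is not sparse, and we use an identity instead. Fix $r$. For $b\in\mathbb R^{V\setminus r}$ and $u\ne r$, let
$$R_b=t_r-b\cdot X,\qquad z_u=\mathbb E[X_uR_b]=\mathbb E[X_u(X_r-b\cdot X)].$$

**Lemma 1.** *For every vertex $u$ and function $F$,*
$$\mathbb E[(X_u-t_u)F]=\mathbb E[(1-t_u^2)\,\partial_uF].\tag{3}$$
*For every $b$ and $u\neq r$,*
$$s_ub_u=\omega_u\theta^*_{ru}+\mathbb E[t_uR_b]-z_u.\tag{4}$$
*Here $1-M_2^2\le s_u\le1$, and $1-2(M_2+2\theta)^2\le\omega_u\le1$ if all couplings have magnitude at most $\theta$.*

*Proof.* See Appendix A.

### 3.2 Couplings of Equal Magnitude

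**Theorem 1** (sharp boundary). *Let $\kappa_*=(8/3)^{1/3}$. For every positive $\kappa\ne\kappa_*$ there is $\theta_\kappa>0$ such that the following hold for all $0<\theta\le\theta_\kappa$ and all $d$.*

*(a) If $\kappa<\kappa_*$ and $d\theta\le1+\kappa\theta^{1/3}$, then Lasso succeeds on $\mathcal I(d,\theta,\theta)$ with constants depending only on $\kappa$.*

*(b) If $\kappa>\kappa_*$ and $d\theta\ge1+\kappa\theta^{1/3}$, then for every $g$ Lasso fails on some model in $\mathcal I(d,\theta,\theta)$ of girth at least $g$.*

*(c) If $\kappa>(27/4)^{1/3}$, the model in (b) can be chosen with all couplings equal to $+\theta$.*

*Remark 2:* The paramagnetic condition reads $d\theta<1+\theta+O(\theta^2)$. For all large $d$, part (a) therefore covers the whole paramagnetic phase and a range beyond it, on all graphs. At $\theta\asymp1/d$ it needs $O(d^2\log p)$ samples. The corresponding bounds in [10] are $d^3\log p$ without thresholding and $d^5\log p$ with it. Part (b) shows that a girth assumption does not move the boundary.

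### 3.3 Couplings of Unequal Magnitude

Let $d\to\infty$ with $\theta=\theta(d)$ in one of the following regimes. The quantity $m$ is the scale of the local fields $h_u$, and $\rho$ is the resolution limit.

| Regime | Condition | $m^2$ | $\rho$ |
|---|---|---|---|
| (R1) | $d\theta=\beta\in(0,1)$ fixed | $\dfrac{\beta^2}{(1-\beta)d}$ | $\dfrac43m^6=\dfrac{4\beta^6}{3(1-\beta)^3d^3}$ |
| (R2) | $d\theta=1+O(1/d)$ | $d^{-1/2}$ | $m^6=d^{-3/2}$ |
| (R3) | $d\theta=1+\varepsilon$, $\ d^{-1/2}\ll\varepsilon\ll1$ | $3\varepsilon$ | $\dfrac{m^6}{72}=\dfrac38\varepsilon^3$ |

**Theorem 2** (resolution limit). *Fix $\gamma\in(0,1)$. In regimes (R1) and (R3), the following hold for all large $d$ and all $\alpha\in(0,\theta]$.*

*(a) If $\alpha\ge(1+\gamma)\rho$, then Lasso succeeds on $\mathcal I(d,\theta,\alpha)$ with constants depending only on $\gamma$.*

*(b) If $\alpha\le(1-\gamma)\rho$, then Lasso fails on some model in $\mathcal I(d,\theta,\alpha)$.*

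*In regime (R2), the same holds with two absolute positive constants in place of $1+\gamma$ and $1-\gamma$.*

*Remark 3:* Regime (R2) includes $(d-1)\tanh\theta=1$, and the classes increase with $\theta$. So for large $d$, the condition $\alpha\ge Cd^{-3/2}$ suffices throughout the paramagnetic phase.

*Remark 4:* Failure persists when $p\gg n$. Add isolated vertices to a failing model, let $n,p\to\infty$, and take any deterministic $\lambda\ge2\sqrt{\log p/n}$. The Lasso residual of the original model has empirical mean square at most 1 and is independent of the new spins. By Hoeffding's inequality, with probability at least $1-2/p$ its empirical correlation with every new spin is below $\lambda$ in magnitude. The original minimizer then remains optimal. Since all minimizers share one residual, they all vanish on the new vertices, and Lasso still fails.

In these padded graphs, the neighborhood of a random vertex converges to a tree. Theorem 4 of [10], which allows arbitrarily weak couplings, thus needs a stronger notion of "tree-like" than local convergence.

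## 4 Proof of the Main Results

This section states the key results, and the appendices give complete proofs. Unless stated otherwise, limits are taken as $d\to\infty$ in one of the three regimes. They are uniform in the model, in $\alpha$ and in the girth. Since the classes increase with $d$, Theorem 1 reduces to regime (R3). We may assume $d\theta\le2$.

### 4.1 Sketch of the Proof of Success

Measure the nonlinearity of a model by
$$\eta=\max_u\min_{0\le a\le1}\|t_u-ah_u\|.$$
The Lasso residual is almost orthogonal to each regressor. Hence only the nonlinear part of $t_u$ contributes to $\mathbb E[t_uR_b]$ in (4). Both this part and $R_b$ have norm at most about $\eta$, so the bias is at most about $\eta^2$. Edges and non-edges are separated when $\alpha>2\eta^2$.

**Proposition 1.** *Let $d\theta\le2$, $\lambda>0$ and $n\ge2(5+\eta^2/\lambda)^4\lambda^{-2}\log(p^2/\delta)$. With probability at least $1-\delta$, for all $r\ne u$, every minimizer of (2) satisfies*
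$$|s_u\hat b_u-\omega_u\theta^*_{ru}|\le\eta^2+9\lambda+|\theta^*_{ru}|\sqrt{\eta^2+6\lambda}.\tag{5}$$

**Lemma 2.** *For each fixed even $k$, we have $M_k=O(m)$ in all three regimes, and $M_k\le(1+o(1))m$ in (R3). Moreover, $2\eta^2\le(1+o(1))\rho$ in (R1) and (R3). In (R2), $\eta^2\le C\rho$ for large $d$, with $C$ absolute.*

*Proofs.* See Appendix B.

### 4.2 Sketch of the Proof of Failure

Each example has three distinguished vertices $r,v,w$. The pair $\{r,w\}$ is an edge with coupling $\alpha>0$, and $\{r,v\}$ is a non-edge. We arrange for the bias to raise the coefficient of $v$ above that of $w$. Put
$$\Delta=\min_b\|R_b\|,\qquad \Phi(b)=\tfrac12\|R_b\|^2+\lambda|b|_1.$$
Up to an additive constant, $\Phi$ is the population version of (2). Call a pair $(\lambda,b)$ with $\lambda\ge0$ *separating* if $b$ minimizes $\Phi$, $z_w=\lambda$ and $b_w\ge|b_v|$. Call $r,v,w$ *twins* if, for some linear function $h$ of the other spins,
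$$h_r=h+\alpha X_w,\qquad h_v=h,\qquad h_w=-h+\alpha X_r.$$

**Proposition 2.** *(a) If a model has no separating pair, then Lasso fails on it.*

*(b) Let $\iota\in\{0,1\}$, $e_v=t_v-t_r$ and $e_w=t_w+\iota t_r$. Suppose a sequence of models with $M_2\to0$ has separating pairs for which $\mathbb E[e_vR_b]$ and $\mathbb E[e_wR_b]$ are $o(\alpha)$. Then*
$$(1+\iota)\Delta^2\le(1+o(1))\alpha.$$

*(c) For twins with $M_2\to0$ and $\iota=1$, every separating pair satisfies the two estimates in (b).*

It remains to build models in which $\Delta$ is as large as Lemma 2 allows.

**Some key results.** In (R1) and (R2), a clique suffices.

**Lemma 3.** *Take a clique on $d-2$ vertices with couplings $\theta$. Join $r,v,w$ to all its vertices with couplings $\theta,\theta,-\theta$ respectively, and join $r$ to $w$ with coupling $\alpha$. Then $\Delta^2=(\Lambda+o(1))m^6/9$, where $\Lambda=6$ in (R1) and $\Lambda$ is an absolute positive constant in (R2).*

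In (R3), Lemma 2 rests on the Chebyshev bound $|y^3-\frac34y|\le\frac14$ on $[-1,1]$. To attain it, $h_r/m$ must concentrate on $\{\pm1,\pm\frac12\}$, and the cubic must be almost uncorrelated with every linear function. We first achieve this with ten strongly coupled spins. We then simulate each of them by a large graph with weak couplings.

*Signed design* ($\iota=1$, $\nu=4$, $q=3/4$). On $\sigma\in\{-1,1\}^{10}$, let $Y=(\sigma_1+\sigma_2+\sigma_3+\sigma_4)/4$ and
$$\begin{aligned}L_1&=\sigma_1+\sigma_2-\sigma_3-\sigma_4-\sigma_5-\sigma_6,\\L_2&=\sigma_1-\sigma_2+\sigma_3-\sigma_4-\sigma_7-\sigma_8,\\L_3&=\sigma_1-\sigma_2-\sigma_3+\sigma_4-\sigma_9-\sigma_{10}.\end{aligned}$$
Let $J_{ij}$ be the couplings of the zero-field Ising model
$$\pi_d(\sigma)\propto\exp\Big(-\tfrac43(\log4)Y^2-(\log d)(L_1^2+L_2^2+L_3^2)\Big),$$
and let $\pi=\lim_d\pi_d$.

*Ferromagnetic design* ($\iota=0$, $\nu=3$, $q=7/9$). On $\{-1,1\}^3$, let $Y=(\sigma_1+\sigma_2+\sigma_3)/3$ and $J=0$, and let $\pi=\pi_d$ be uniform.

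**Lemma 4.** *In both designs, $\psi=Y^3-qY$ satisfies $\mathbb E_\pi[\psi\sigma_i]=0$ for all $i$, and $\pi(Y=1)>0$. The value of $\mathbb E_\pi\psi^2$ is $1/16$ in the signed design and $4/81$ in the ferromagnetic design.*

**Lemma 5.** *Fix $k\ge3$ and $\theta$ with $(k-1)\tanh\theta>1$. Let $m_+$ be the magnetization of the plus state on the $k$-regular tree. For all $K,g$ and $\zeta>0$ there exist a $k$-regular graph $H$ of girth at least $g$, a set of $K$ vertices ("terminals") at pairwise distance at least $g$, and an odd $\{-1,1\}$-valued function of the spins ("the phase") with the following properties. In the model on $H$ with couplings $\theta$, conditioned on phase $+1$:*

*(a) every spin has mean at most $(1+\zeta)m_+$ in magnitude;*

*(b) the joint mass function of the terminals is within a factor $1\pm\zeta$ of that of independent spins with mean $m_+$.*

*Block models.* In regime (R3), take $H$ from Lemma 5 with $k=d-3$, $K=d^2$ and $\zeta=1/d$. Take one copy of $H$, called a block, for each spin of a design. Let $\sigma_i$ now denote the phase of block $i$. Add the following edges.

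1. Let $J_0=\operatorname{artanh}(m_+^2\tanh\theta)$. Between blocks $i$ and $j$, add $\lfloor|J_{ij}|/J_0\rfloor$ edges ("links") with coupling $\theta\operatorname{sign}(J_{ij})$. Their endpoints are terminals used for nothing else.
2. Join each of two new vertices $r,v$, with coupling $\theta$, to $\lfloor(d-1)/\nu\rfloor$ terminals in each of the first $\nu$ blocks.
3. Join a new vertex $w$ to $r$ with coupling $\alpha$. In the signed design, also join $w$ to terminals as in step 2, with coupling $-\theta$.

In the *shared* version, $r,v,w$ use the same terminals, so in the signed design they are twins. In the *separate* version they use disjoint sets of terminals. Both versions belong to $\mathcal I(d,\theta,\alpha)$.

The separate version has girth at least $g$. Indeed, its added edges form a forest, so a cycle either lies in one block or contains a path in a block between two distinct terminals.

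**Lemma 6.** *The block models have the following properties, uniformly over linear functions $f=b\cdot X$ of all the spins.*

*(a) The law of $\sigma$ tends to $\pi$. For some $m'=(1+o(1))m$, the variables $h_r-m'Y$, $h_v-m'Y$ and $h_w+\iota m'Y$ are $O(d^{-1/2})$ in each fixed $L^k$.*

*(b) There is a linear function $\bar f$ of $\sigma$ with $\|\bar f-\mathbb E[f\mid\sigma]\|\le o(1)\|f\|$ and $\max_\sigma|\bar f|\le(1+o(1))m|b|_1$.*

*(c) $|\mathbb E[\psi f]|\le o(1)\|f\|$.*

*(d) Let $a=1-qm^2/3$ and $N=-m^3\psi/3$. Up to errors of norm $o(m^3)$,*
$$t_r=ah_r+N,\qquad t_v=ah_v+N,\qquad t_w=ah_w-\iota N.$$
*Moreover, $\Delta^2=(1+o(1))\|N\|^2=(3+o(1))\varepsilon^3\,\mathbb E_\pi\psi^2$.*

*Proofs.* Proposition 2 and Lemmas 3–6 are proved in Appendix C. Appendices D and E deduce the theorems.

## 5 Conclusion

On general graphs of large degree, thresholded Lasso works when the weakest coupling exceeds twice the worst-case squared nonlinearity of the conditional means, and it can fail otherwise. For couplings of equal magnitude, this places its boundary beyond the paramagnetic phase, at $d\theta=1+(1+o(1))(8\theta/3)^{1/3}$, with or without a girth assumption.

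Our theorems are asymptotic in the degree, and they do not locate the boundary for small $d$. Two constants also remain open. One is the constant in regime (R2). The other is the analogue of $\kappa_*$ for uniform ferromagnets, which Theorem 1 places between $(8/3)^{1/3}\approx1.39$ and $(27/4)^{1/3}\approx1.89$.

## References

[1] J. Bento and A. Montanari. Which graphical models are difficult to learn? *NIPS*, 2009. Extended version: arXiv:1110.1769.

[2] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.* 1, 1980.

[3] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.

[4] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[5] R. S. Ellis and C. M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44, 1978.

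[6] A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[7] P.-L. Loh and M. J. Wainwright. Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Ann. Statist.* 41, 2013.

[8] A. Y. Lokhov, M. Vuffray, S. Misra and M. Chertkov. Optimal structure and parameter learning of Ising models. *Science Advances* 4, 2018.

[9] X. Meng, T. Obuchi and Y. Kabashima. Ising model selection using $\ell_1$-regularized linear regression: a statistical mechanics analysis. *NeurIPS*, 2021.

[10] X. Meng, T. Obuchi and Y. Kabashima. On model selection consistency of Lasso for high-dimensional Ising models. *AISTATS*, 2023. arXiv:2110.08500.

[11] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.* 9, 2015.

[12] A. Montanari, E. Mossel and A. Sly. The weak limit of Ising models on locally tree-like graphs. *Probab. Theory Related Fields* 152, 2012. arXiv:0912.0719.

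[13] H. C. Nguyen and J. Berg. Mean-field theory for the inverse Ising problem at low temperatures. *Phys. Rev. Lett.* 109, 2012.

[14] P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38, 2010.

[15] P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica* 56, 1988.

[16] N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory* 58, 2012.

[17] V. Sessak and R. Monasson. Small-correlation expansions for the inverse Ising problem. *J. Phys. A* 42, 2009.

[18] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[19] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.* 42, 2014.

[20] M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

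[21] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76, 2014.

## Appendix A: Proof of Lemma 1

Write $F=F_0+X_u\partial_uF$, where $F_0$ and $\partial_uF$ do not depend on $X_u$. Conditioning on $X_{V\setminus u}$ gives (3).

Apply (3) to $F=X_r-b\cdot X=(X_r-t_r)+R_b$. Since $\partial_uF=-b_u$,
$$-s_ub_u=z_u-\mathbb E[t_u(X_r-t_r)]-\mathbb E[t_uR_b].$$
By (3) at $r$ and the mean value theorem,
$$\mathbb E[t_u(X_r-t_r)]=\theta^*_{ru}\,\mathbb E[(1-t_r^2)(1-\tanh^2h')]$$
for some $h'$ with $|h'-h_u|\le2\theta$. Call the last expectation $\omega_u$. This proves (4). The bounds follow from $\tanh^2x\le x^2$ and from $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$. ∎

## Appendix B: Proofs of the Key Results for Success

### B.1 Proof of Proposition 1

Let $B=4+\eta^2/\lambda$ and $\tau=\lambda/(1+B)^2$. By Hoeffding's inequality, with probability at least $1-p^2e^{-n\tau^2/2}\ge1-\delta$, all empirical pair correlations are within $\tau$ of their means. Assume this event. On the ball $|b|_1\le B$, the empirical loss is then within $\lambda/2$ of the population loss $\frac12s_r+\frac12\|R_b\|^2$.

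Choose $a\in[0,1]$ with $\|t_r-ah_r\|\le\eta$, and let $b^\circ_u=a\theta^*_{ru}$, so that $|b^\circ|_1\le2$. By convexity, the objective (2) on the segment from $b^\circ$ to $\hat b$ is at most its value at $b^\circ$. Every point $b$ of this segment with $|b|_1\le B$ therefore satisfies
$$\tfrac12\|R_b\|^2+\lambda|b|_1\le\tfrac12\eta^2+3\lambda.$$
This forces $|b|_1<B$, so the segment never reaches the boundary of the ball. Hence $|\hat b|_1<B$, and $R=R_{\hat b}$ satisfies $\|R\|^2\le\eta^2+6\lambda$.

The optimality conditions of (2) give $|z_y|\le\lambda+\tau(1+B)\le2\lambda$ for all $y\ne r$. Choose $a'\in[0,1]$ with $\|t_u-a'h_u\|\le\eta$, and write
$$\mathbb E[t_uR]=\mathbb E[(t_u-a'h_u)R]+a'\sum_{y\ne r}\theta^*_{uy}z_y+a'\theta^*_{ur}\mathbb E[X_rR].$$
The three terms are at most $\eta\sqrt{\eta^2+6\lambda}\le\eta^2+3\lambda$, $\ 4\lambda$, and $|\theta^*_{ru}|\,\|R\|$ in magnitude. Substituting in (4) and using $|z_u|\le2\lambda$ gives (5). ∎

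### B.2 Proof of Lemma 2

*Moments.* Let $M=M_k=\|h_u\|_k$. By (3),
$$M^k=\sum_y\theta^*_{uy}\mathbb E[t_yh_u^{k-1}]+\sum_y\theta^*_{uy}\mathbb E\big[(1-t_y^2)\,\partial_y(h_u^{k-1})\big].$$
The function $x\mapsto\tanh^k(x^{1/k})$ is concave on $[0,\infty)$, because its derivative at $x=s^k$ is $(\tanh s/s)^{k-1}\operatorname{sech}^2s$, which decreases in $s$. Jensen's inequality gives $\|t_y\|_k\le\tanh M$. By Hölder's inequality, the first sum is at most $d\theta M^{k-1}\tanh M$. By the mean value theorem, the second is at most $(k-1)d\theta^2(M+2\theta)^{k-2}$. If $M\ge\theta$, dividing by $M^{k-2}$ gives
$$M(M-d\theta\tanh M)\le C_k/d,\tag{6}$$
where $C_k$ depends only on $k$. If $M<\theta$, then (6) is immediate.

In (R1), (6) gives $(1-\beta)M^2\le C_k/d$. In (R2) and (R3), put $\varepsilon=|d\theta-1|$. Since $M\le2$, (6) first shows that $M\to0$. It then gives $(\frac13-o(1))M^4\le\varepsilon M^2+C_k/d$, so
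$$M^2\le(1+o(1))\big(3\varepsilon+\sqrt{3C_k/d}\big).$$
This proves the moment bounds.

*Nonlinearity.* We have $\tanh x=x-x^3/3+O(|x|^5)$ and $M_{10}=O(m)$. So for $0\le q\le3$ and $U=h_u/m$,
$$t_u-(1-qm^2/3)h_u=-\tfrac13m^3(U^3-qU)+O(m^5)\quad\text{in }L^2.\tag{7}$$
In (R2), taking $q=0$ proves the claim.

In (R3), take $q=3/4$ and $T(y)=y^3-\frac34y$. We have $|T|\le T(1)=\frac14$ on $[-1,1]$, while for $y\ge1$ the function $T$ is increasing and at most $y^3$. Hence for $x>1$ and even $k\ge6$,
$$\mathbb E\,T(U)^2\le T(x)^2+x^{6-k}\,\mathbb EU^k.$$
Let $d\to\infty$, then $k\to\infty$, then $x\downarrow1$. This gives $\mathbb E\,T(U)^2\le\frac1{16}+o(1)$, so $2\eta^2\le(1+o(1))m^6/72$.

In (R1), let $\Theta=(\theta^*_{uy})$ and let $\phi$ be the $u$-th column of $(I-\Theta)^{-1}\Theta$. Then $|\phi|_1\le\beta/(1-\beta)$ and
$$h_u=\sum_y\phi_y(X_y-t_y)+\sum_y\phi_y(t_y-h_y).$$
Multiply by $h_u^{k-1}$, for $k\in\{2,4,6\}$, and take expectations. The second sum contributes $O(m^{k+2})$. Since $\theta=O(m^2)$, identity (3) and the mean value theorem give
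$$\mathbb E[(X_y-t_y)h_u^{k-1}]=\theta^*_{uy}\big((k-1)\mathbb Eh_u^{k-2}+O(m^{k-1})\big).$$
Therefore
$$\mathbb Eh_u^k=(k-1)\Gamma\,\mathbb Eh_u^{k-2}+O(m^{k+1}),\qquad\Gamma=\big(\Theta(I-\Theta)^{-1}\Theta\big)_{uu}=\sum_{j\ge2}(\Theta^j)_{uu}.$$
Here $\Gamma\ge0$ because $I-\Theta$ is positive definite. Also $|(\Theta^j)_{uu}|\le\beta^j/d$, so $\Gamma\le m^2$. It follows that
$$\mathbb E(h_u^3-3\Gamma h_u)^2=(15-18+9)\Gamma^3+O(m^7)\le(6+o(1))m^6.$$
Taking $q=3\Gamma/m^2$ in (7) gives $2\eta^2\le(\frac43+o(1))m^6$. ∎

## Appendix C: Proofs of the Key Results for Failure

### C.1 Proof of Proposition 2

(a) Almost surely, the empirical correlation matrix converges to $\mathbb E[XX^\top]$, which is positive definite. Suppose that along such a sample sequence the neighborhood of $r$ is recovered for infinitely many $n$, with parameters $\lambda_n$ and minimizers $b^{(n)}$. Then $b^{(n)}_w>|b^{(n)}_v|$. By the optimality conditions, the empirical correlation of the residual with $X_w$ equals $\lambda_n$.

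Comparison with $b=0$ shows that the residual has empirical mean square at most 1. Hence $\lambda_n\le1$ and $b^{(n)}$ is bounded. Any limit point of $(\lambda_n,b^{(n)})$ is separating. So if there is no separating pair, recovery almost surely occurs for only finitely many $n$.

(b) The optimality conditions for $\Phi$ give $|z_u|\le\lambda$ and $\sum_ub_uz_u=\lambda|b|_1$. Thus
$$A:=\mathbb E[t_rR_b]=\|R_b\|^2+\lambda|b|_1\ge\Delta^2.$$
For any separating pair, (4) gives
$$s_vb_v\ge A+\mathbb E[e_vR_b]-\lambda,\qquad 0\le s_wb_w\le\alpha-\iota A+\mathbb E[e_wR_b]-\lambda.\tag{8}$$
Under the hypotheses, $s_w\to1$, and the second inequality gives $b_w=O(\alpha)$. Hence $s_vb_v\le b_w=s_wb_w+o(\alpha)$. Combining this with (8), the terms in $\lambda$ cancel and $(1+\iota)A\le(1+o(1))\alpha$.

(c) For twins, $|e_v|\le\alpha$ and $|e_w|\le2\alpha$. Also $\Phi(b)\le\Phi(0)$ gives $\|R_b\|\le\|t_r\|\le M_2=o(1)$. ∎

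### C.2 Proof of Lemma 3

We use the Curie–Weiss limit theorems [5]. Let $S$ be the sum of $\ell$ spins with weight $\exp(\beta S^2/(2\ell))$. For $\beta<1$, $S/\sqrt\ell$ converges in law to a centered Gaussian of variance $1/(1-\beta)$. For $\beta=1$, $S/\ell^{3/4}$ converges to the law with density proportional to $e^{-y^4/12}$.

Take $\ell=d-2$, with $\beta=1$ in (R2). Let $S$ be the sum of the clique spins and $h=\theta S$. Compare our model with the Curie–Weiss law times three independent uniform spins. The density is proportional to
$$\exp\Big(\tfrac12(\theta-\beta/\ell)S^2+h(x_r+x_v-x_w)+\alpha x_rx_w\Big).$$
Since $\theta-\beta/\ell=O(d^{-2})$, the exponent is bounded and tends to zero in probability. Thus $(h/m,X_v,X_w)$ converges in law to a variable $Z$ and two uniform spins, all independent. The variable $Z$ is standard Gaussian in (R1) and has the quartic density in (R2). Because $h=h_v$, Lemma 2 shows that all joint moments converge too.

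The best linear approximation to $t_r$ is invariant under permutations of the clique, so it lies in the span of $h,X_v,X_w$. The Gram matrix of $h/m,X_v,X_w$ has a nonsingular limit. Finally, $t_r=h+\alpha X_w-h^3/3+o(m^3)$ in $L^2$, since $\alpha\le\theta=o(m)$. The claim follows with $\Lambda=\min_q\mathbb E(Z^3-qZ)^2>0$. For a standard Gaussian this minimum is 6. ∎

### C.3 Proof of Lemma 4

In the ferromagnetic design, $\psi=\frac29\sigma_1\sigma_2\sigma_3$, and all claims follow.

In the signed design, $\pi$ is supported on $\{L_1=L_2=L_3=0\}$. We count the completions of $(\sigma_1,\dots,\sigma_4)$ to a point of this set.

- Each of the two patterns with $|Y|=1$ has $2^3$ completions.
- Each of the eight patterns with $|Y|=\frac12$ has one.
- A pattern with $Y=0$ has none, since the first four terms of some $L_i$ sum to $\pm4$.

The term in $Y^2$ gives the first type relative weight $\frac14$. Hence $\pi(|Y|=1)=\frac13$ and $\pi(|Y|=\frac12)=\frac23$. On the support, $|\psi|=\frac14$, and
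$$\mathbb E_\pi[\psi Y]=\tfrac13\cdot\tfrac14-\tfrac23\cdot\tfrac18=0.$$
The first four spins are exchangeable, so $\mathbb E_\pi[\psi\sigma_i]=0$ for $i\le4$. Given these four, both $\sigma_5$ and $\sigma_6$ have mean $(\sigma_1+\sigma_2-\sigma_3-\sigma_4)/2$, so they too are orthogonal to $\psi$. The same argument applies to the other two pairs. ∎

### C.4 Proof of Lemma 5

In this proof $k$ and $\theta$ are fixed. A random $k$-regular graph has edge expansion at least a constant $c_k>0$ with probability tending to one [3]. It has girth above any given value with probability bounded away from zero [2]. So there is a sequence of $k$-regular graphs with edge expansion at least $c_k$ and girth tending to infinity. Limits below are along this sequence.

For such a sequence, Theorems 2.4(II) and 2.5 of [12] show that the average spin $\bar X$, conditioned on $\bar X>0$, converges in probability to $m_+\in(0,1)$. Lemma 4.1 of [12] gives $\mathbb P(\bar X=0)\to0$. Define the phase as the sign of $\bar X$, with ties broken by the spin of a fixed vertex. Write $\mathbb E_+$ for expectation given phase $+1$.

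Let $m_\ell$ be the root magnetization of the depth-$\ell$ tree with plus boundary, so that $m_\ell\downarrow m_+$. Fix $\ell$ and $j$, and take vertices $u_1,\dots,u_j$ at pairwise distance greater than $2\ell$. Condition on the spins at distance at least $\ell$ from all of them. The spins $X_{u_i}$ become independent, and by monotonicity their conditional means lie in $[-m_\ell,m_\ell]$. Only boundedly many spins are unconditioned and $|\bar X|\to m_+$. So with probability $1-o(1)$, the phase equals the sign of the sum of the conditioned spins. Uniformly in the vertices, it follows that
$$\Big|\mathbb E_+\prod_{i\le j}X_{u_i}\Big|\le m_\ell^j+o(1).\tag{9}$$
The case $j=1$ gives (a).

Now choose $u_1,\dots,u_K$ independently and uniformly. Their pairwise distances tend to infinity in probability. For $I\subseteq\{1,\dots,K\}$, let $Z_I=\mathbb E_+\prod_{i\in I}X_{u_i}$, a bounded function of this choice. Its mean is $\mathbb E_+\bar X^{|I|}\to m_+^{|I|}$. By (9), the positive part of $Z_I-m_+^{|I|}$ tends to zero in probability. Hence $Z_I\to m_+^{|I|}$ in probability. These moments determine the joint law of the $K$ spins, and the limiting product law has full support. Some choice of terminals therefore satisfies (b) and the distance requirement. ∎

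### C.5 Proof of Lemma 6

*The magnetization.* With $k=d-3$, we have $(k-1)\tanh\theta=1+\varepsilon+O(1/d)>1$. The tree recursion gives $m_+=\tanh(ky/(k-1))$, where $y>0$ solves $y=(k-1)\operatorname{artanh}(\tanh\theta\tanh y)$. Thus $y/\tanh y=1+\varepsilon+O(1/d)$, so $y^2=(3+o(1))\varepsilon$ and $m_+=(1+o(1))m$. The number of links is therefore $n_0=O(d\log d/\varepsilon)=o(d^2)$. In particular, there are enough terminals.

*Comparison with independent blocks.* Let $P_\sigma$ be the law of the model given the phases. Let $Q_\sigma$ be the same law with all added edges removed, so that the blocks are independent and $r,v,w$ are uniform. Then $dP_\sigma/dQ_\sigma\propto W=W_1W_2$, where $W_1$ is the Boltzmann factor of the links and $W_2$ that of the edges at $r,v,w$. The law of $\sigma$ is proportional to $\mathbb E_{Q_\sigma}W$.

Let $\tilde{\mathbb E}$ be the expectation under which $r,v,w$ are uniform, the terminals of block $i$ have mean $m_+\sigma_i$, and all these spins are independent. By Lemma 5(b), $\mathbb E_{Q_\sigma}$ and $\tilde{\mathbb E}$ agree within a factor $1+O(1/d)$ on nonnegative functions of these spins. Under $\tilde{\mathbb E}$, the factors $W_1$ and $W_2$ are independent.

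For a link $\{u,y\}$ between blocks $i$ and $j$,
$$\tilde{\mathbb E}\,e^{\pm\theta X_uX_y}=\cosh\theta\,\big(1\pm m_+^2\sigma_i\sigma_j\tanh\theta\big)=\frac{\cosh\theta}{\cosh J_0}\,e^{\pm J_0\sigma_i\sigma_j}.$$
So $\tilde{\mathbb E}W_1$ is proportional to an Ising weight on $\sigma$ whose couplings are within $J_0=o(1)$ of $J_{ij}$. Also
$$\tilde{\mathbb E}W_1\cdot\tilde{\mathbb E}W_1^{-1}\le(\cosh\theta)^{2n_0}\le e^{\theta^2n_0}=1+o(1).$$

Put $m'=\nu\lfloor(d-1)/\nu\rfloor\theta m_+$. Under $\tilde{\mathbb E}$, the three field estimates in (a) follow from Hoeffding's inequality. They show that $\log W_2\to0$ in probability. Since $|\log W_2|\le6$, we get $\tilde{\mathbb E}W_2^{\pm1}=1+o(1)$.

(a) By these estimates, the law of $\sigma$ is $(1+o(1))\pi_d$, which tends to $\pi$. Under $P_\sigma$, the spins of $r,v,w$ and their neighbors have bounded density with respect to their law under $\tilde{\mathbb E}$, because $W_1$ integrates out and $W_2^{\pm1}$ is bounded. The field estimates therefore carry over.

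(b) Uniformly in $\sigma$,
$$\mathbb E_{P_\sigma}\Big(\frac{dQ_\sigma}{dP_\sigma}-1\Big)^2=\mathbb E_{Q_\sigma}W\cdot\mathbb E_{Q_\sigma}W^{-1}-1=o(1).$$
Let $\bar f(\sigma)=\mathbb E_{Q_\sigma}f$. It is linear in $\sigma$ by the spin-flip symmetry of each block. Cauchy–Schwarz gives $|\bar f-\mathbb E_{P_\sigma}f|^2\le o(1)\,\mathbb E_{P_\sigma}f^2$, and averaging over $\sigma$ gives the first bound. The second follows from Lemma 5(a).

(c) By (b), $\mathbb E[\psi f]=\mathbb E[\psi\bar f]+o(1)\|f\|$ and $\|\bar f\|\le(1+o(1))\|f\|$. Let $\mu$ be the law of $\sigma$. Lemma 4 gives $\mathbb E_\pi[\psi\bar f]=0$, and $|\psi|\le1$. Hence
$$|\mathbb E[\psi\bar f]|=\Big|\sum_\sigma(\mu-\pi)\psi\bar f\Big|\le\|\bar f\|\Big(\sum_\sigma\frac{(\mu-\pi)^2}{\mu}\Big)^{1/2}.$$
Each term of the last sum tends to zero, both on and off the support of $\pi$.

(d) The three expansions follow from (7) and (a), since $d^{-1/2}=o(m)$. By (c), the distance from $N$ to the linear functions is $(1-o(1))\|N\|$. Since $ah_r$ is linear and does not involve $X_r$, we get $\Delta=(1+o(1))\|N\|$. Finally, $\|N\|^2=(1+o(1))m^6\,\mathbb E_\pi\psi^2/9$ and $m^6=27\varepsilon^3$. ∎

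## Appendix D: Proof of Theorem 2

(a) By Lemma 2, $\eta^2\le\alpha/(2+\gamma)$ for large $d$. In (R2), this holds with $\gamma=1$ once $\alpha\ge3C\rho$. Choose $c>0$ so that $c_1:=1/(2+\gamma)+9c<1/2$, and set $\lambda=c\alpha$. Then $\eta^2/\lambda\le1/(2c)$, so Proposition 1 applies for $n\ge L\alpha^{-2}\log(p/\delta)$ with $L$ depending only on $\gamma$.

Both $s_u$ and $\omega_u$ tend to 1, and $\eta^2+6\lambda\to0$. By (5),
$$|\hat b_u-\theta^*_{ru}|\le(c_1+o(1))\alpha+o(1)|\theta^*_{ru}|.$$
For large $d$, non-edges therefore have $|\hat b_u|<\alpha/2$. Edges have $|\hat b_u|>\alpha/2$ and the correct sign.

(b) Use the model of Lemma 3 in (R1) and (R2), and the shared signed block model in (R3). In each case $r,v,w$ are twins. By Lemmas 3, 4 and 6(d), $2\Delta^2=(1+o(1))\rho$ in (R1) and (R3), and $2\Delta^2=(2\Lambda/9+o(1))\rho$ in (R2).

If separating pairs existed for arbitrarily large $d$, Proposition 2(b), (c) would give $2\Delta^2\le(1+o(1))\alpha$. This contradicts $\alpha\le(1-\gamma)\rho$, or $\alpha\le\Lambda\rho/9$ in (R2). Proposition 2(a) now gives failure. ∎

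## Appendix E: Proof of Theorem 1

The classes increase with $d$. We may therefore take $d$ to be $(1+\kappa\theta^{1/3})/\theta$, rounded down in (a) and up in (b) and (c). Along any sequence $\theta\to0$, we are then in regime (R3) with
$$\alpha=\theta,\qquad\varepsilon^3=(\kappa^3+o(1))\theta,\qquad m^6\asymp\theta\asymp1/d.$$
Since $\rho/\theta\to3\kappa^3/8$, part (a) follows from Theorem 2(a).

For (b) and (c), use the separate block model, with the signed and the ferromagnetic design respectively. It has girth at least $g$, and in the ferromagnetic design all its couplings are $+\theta$. The vertices $r,v,w$ are no longer twins, so we verify the hypothesis of Proposition 2(b) directly. By Lemma 6(d),
$$e_v=a(h_v-h_r)+o(\sqrt\theta),\qquad e_w=a(h_w+\iota h_r)+o(\sqrt\theta)\quad\text{in }L^2.\tag{10}$$
By Lemma 6(a), both linear terms have norm $O(\sqrt\theta)$.

Suppose that separating pairs $(\lambda,b)$ exist along a sequence $\theta\to0$, with arbitrary girths. Let $b^\circ_u=a\theta^*_{ru}$. Then $|b^\circ|_1\le1+\varepsilon$ and $R_{b^\circ}=N+o(\sqrt\theta)$. Since $b$ minimizes the sum of the quadratic $\frac12\|R_b\|^2$ and a convex function, $\Phi(b^\circ)\ge\Phi(b)+\frac12\|R_b-R_{b^\circ}\|^2$. Hence
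$$\|R_b-R_{b^\circ}\|^2+\|R_b\|^2\le\|R_{b^\circ}\|^2+2\lambda(1+\varepsilon-|b|_1).\tag{11}$$

*Step 1: $\lambda=O(\theta)$.* By (11), $\|R_b\|^2\le O(\theta)+4\lambda$. The second inequality in (8) gives
$$\lambda\le\theta+\|e_w\|\,\|R_b\|\le\theta+O(\sqrt\theta)\sqrt{O(\theta)+4\lambda}.$$
So $\lambda=O(\theta)$ and $\|R_b\|=O(\sqrt\theta)$.

*Step 2: $|b|_1\ge1-o(1)$.* The linear function $f=b\cdot X=t_r-R_b$ satisfies $\|f-mY\|=o(m)$. By Lemma 6(b), $\|\bar f-mY\|=o(m)$. Some $\sigma$ with $Y=1$ has probability bounded away from zero, and at this point $\bar f=(1+o(1))m$. The bound $|\bar f|\le(1+o(1))m|b|_1$ gives the claim.

*Step 3: conclusion.* By Lemma 6(d), $\|R_b\|^2\ge\Delta^2=\|R_{b^\circ}\|^2-o(\theta)$. Together with Steps 1 and 2, inequality (11) gives $\|R_b-R_{b^\circ}\|^2=o(\theta)$. Thus $R_b=N+o(\sqrt\theta)$. By (10) and Lemma 6(c), both $\mathbb E[e_vR_b]$ and $\mathbb E[e_wR_b]$ are $o(\theta)$.

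Proposition 2(b) and Lemma 6(d) now give
$$3(1+\iota)\,\kappa^3\,\mathbb E_\pi\psi^2\le1.$$
By Lemma 4, this says $\kappa^3\le8/3$ in the signed design and $\kappa^3\le27/4$ in the ferromagnetic design, contrary to the hypotheses of (b) and (c). So for small $\theta$ there is no separating pair, whatever the value of $g$. Lasso fails by Proposition 2(a). ∎
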